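# Estimating the linear part of a function at a cost that scales with its weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is the linear part of a function on the Boolean cube cheaper to measure when it is small? Bogdanov and Taschin estimate its squared length within $\epsilon$ using $O(\log^3(1/\epsilon)/\epsilon^2)$ queries, assuming bounded 4-norm. We show that if the squared length is at most $w$, where $40\epsilon\le w\le1$, then the non-adaptive query complexity is

$$\Theta\left(\frac{w}{\epsilon^2}\cdot\frac{\log^2(1/\epsilon)}{\log^2\big(2+w^2/(\epsilon^2\log(1/\epsilon))\big)}\right).$$

This holds under a $p$-norm bound for any fixed $p>2$. The complexity is $\Theta(w/\epsilon^2)$ when $w\ge\epsilon^{1-\Omega(1)}$, and it drops to $\Theta(\log^2(1/\epsilon)/\epsilon)$ when $w=\Theta(\epsilon)$.

A second round of queries helps in two ways. It achieves $O(w/\epsilon^2)$ for $w\ge\epsilon^{1-\Omega(1)}$ assuming only bounded 2-norm. For bounded functions and $w=\Theta(\epsilon)$ it achieves $O(\log(1/\epsilon)/\epsilon)$, which is optimal for any number of rounds. As a consequence, estimating the *unsquared* length of the linear part of a bounded function within $\delta$ takes $\Theta(\log(1/\delta)/\delta^2)$ queries.

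## 1 Introduction

The benefit of fitting a linear model to $f\colon\{\pm1\}^n\to\mathbb R$ under the uniform distribution is its first-level Fourier weight

$$\mathbf W^1[f]=\sum_i\hat f(i)^2=\mathbf E[f^2]-\min_{\text{linear }g}\mathbf E[(f-g)^2].$$

This weight can be estimated within $\epsilon$ from a number of queries that does not grow with $n$. Matulef, O'Donnell, Rubinfeld and Servedio [9] did so in order to test halfspaces. Saunshi, Gupta, Braverman and Arora [11] used $O(1/\epsilon^3)$ queries. The best published bound we know of is the main theorem of Bogdanov and Taschin [5, Theorem 3.1]: $O(\log^3(1/\epsilon)/\epsilon^2)$ non-adaptive queries suffice when $\|f\|_4\le1$. They also prove a lower bound of $\Omega(1/\epsilon^2)$.

That lower bound uses functions whose weight is a constant. High accuracy matters most when the weight is small, for instance when deciding whether $f$ has any linear component. The estimator of [5] gains nothing in that case. On Boolean functions it averages independent terms of magnitude at least one, so it still needs $\Omega(1/\epsilon^2)$ of them.

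In this paper we determine how the cost depends on the weight. We also show that the fourth moment assumption can be dropped.

### Our results

Let $0<\epsilon\le w\le1$. A *$(w,\epsilon)$-estimator* for a class of functions is an algorithm that is within $\epsilon$ of $\mathbf W^1[f]$ with probability at least $2/3$, for every $f$ in the class with $\mathbf W^1[f]\le w$. For the classes we consider, the promise is vacuous when $w=1$. Throughout,

$$L=\ln(e/\epsilon),\qquad K=(w/\epsilon)^2,\qquad \Lambda=\frac{L}{\ln(e+K/L)}.$$

We always have $1/2\le\Lambda\le L$. If $w\ge\epsilon^{1-\gamma}$ for a fixed $\gamma>0$, then $\Lambda=O(1)$.

Our main result is that the non-adaptive query complexity is $\Theta(\Lambda^2w/\epsilon^2)$ when $\|f\|_p\le1$ for a fixed $p>2$ (Theorems 3.1 and 6.1). For small $w$ this is a nearly quadratic improvement on [5]. The special case $w=1$ answers their question of whether the logarithms can be removed. Table 1 lists the main consequences of our theorems.

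| weight bound | assumption | non-adaptive | adaptive |
|---|---|---|---|
| any $w\ge40\epsilon$ | $p$-norm, $p>2$ | $\Theta(\Lambda^2w/\epsilon^2)$ (3.1, 6.1) | $\Omega(w/\epsilon^2+L/\epsilon)$ (6.1) |
| $w\ge\epsilon^{1-\gamma}$ | $p$-norm, $p>2$ | $\Theta(w/\epsilon^2)$ (3.1, 6.1) | $\Theta(w/\epsilon^2)$, also for $p=2$ (4.1, 6.1) |
| $w=1$ | 2-norm | $\Theta(L/\epsilon^2)$ (4.2) | $\Theta(1/\epsilon^2)$ (4.1, 6.1) |
| $w=40\epsilon$ | $\infty$-norm | $\Theta(L^2/\epsilon)$ (3.1, 6.1) | $\Theta(L/\epsilon)$ (5.1, 6.1) |

Table 1: Query complexity of $(w,\epsilon)$-estimation when the stated norm is at most one. Lower bounds are for small $\epsilon$ and large $n$.

An adaptive algorithm need not be given $w$ (Claim 5.3). This leads to the tight bound for the unsquared length in Corollary 5.4.

It is observed in [5] that a 2-norm bound does not suffice for estimating the *distance* to linearity. Theorem 4.1 shows that the only obstacle is the term $\mathbf E[f^2]$. For $2<p<4$, a range left open in [5], the squared distance has query complexity $\Theta(\epsilon^{-p/(p-2)})$ (Corollary 3.4).

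### Techniques

**Non-adaptive estimation** We hash the variables with random signs into $O(K)$ buckets. On the linear coefficients this is the norm-preserving sketch of [1, 6]. Random identification of variables is also used for testing in [2]. On the resulting small cube we run a pair-based estimator like those of [8] and [5, Section 5].

Hashing turns some high-degree monomials into linear ones, and these can swamp a small linear part. We therefore first cancel levels $2$ through $\ell$ with a signed mixture of noise rates, as in [5]. A higher-degree monomial must then survive the noise and also collapse under the hash. Together these effects let us take $\ell=O(\Lambda)$ in place of $O(L)$. The mixture we use is classical (Fact 2.2). Used directly in [5], it would save one logarithm.

**A second round** Under a 2-norm bound, the excess variance comes from one direction. The first round locates that direction approximately and the second applies importance sampling to it. We combine the rounds by a first-order correction, in the spirit of Bickel and Ritov [4]. For bounded functions, we instead aggregate the first-round samples into one point at which the linear part is unusually large, and measure the linear part there.

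**Lower bounds** The sample lower bound in [5, Theorem 5.2] takes the sign of a random linear function plus white noise. To defeat chosen queries we add random forms of every higher odd degree. We then use Chebyshev polynomials to show that these forms can imitate the linear part on any low-dimensional subspace. In [5, Claim 3.6] the same polynomials limit one family of estimators. Here they limit the Fisher information available to every algorithm.

### Extensions and future work

We do not determine the adaptive complexity when $w/\epsilon$ is unbounded but subpolynomial in $1/\epsilon$. For bounded functions our bounds there differ by a factor of at most $O(L)$. We also leave open whether Theorem 5.1 holds under a moment assumption.

### Organization

Section 2 collects the analytic tools. Sections 3, 4 and 5 give the three algorithms. Section 6 proves the main lower bounds.

## 2 Fourier analysis and polynomials

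We follow the notation of [10]. For functions, $\|f\|_p=\mathbf E[|f|^p]^{1/p}$ and $\|f\|=\|f\|_2$. The degree-$d$ part of $f$ is $f^{=d}$, taken in the Fourier basis on the cube and in the Hermite basis in Gaussian space. The Euclidean norm of a vector or tensor is $|\cdot|$. The success probability of an estimator can be raised to $1-\eta$ by taking the median of $O(\log(1/\eta))$ runs.

A $\rho$-biased string $y$ has independent $\pm1$ coordinates of mean $\rho$. Writing $x\cdot y$ for the pointwise product, we have $\mathbf E_y f(x\cdot y)=\sum_d\rho^df^{=d}(x)$. In Gaussian space the same expansion holds for $\mathbf E_Zf(\rho x+\sqrt{1-\rho^2}Z)$, where $Z$ is standard normal.

**Fact 2.1** (Hypercontractivity [10, Chapters 9 and 11])**.** *In either space, for $q\ge2$,*

$$\|f^{=d}\|_q\le(q-1)^{d/2}\|f^{=d}\|\qquad\text{and}\qquad\|f^{=d}\|\le(q-1)^{d/2}\|f\|_{q/(q-1)}.$$

Filters of the following kind appear in proofs of Pisier's inequality; see Iyer et al. [7, Theorem 7].

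**Fact 2.2.** *For every integer $\ell\ge1$ and $0<\rho_0\le1$ there is a finitely supported random pair $(D,\rho)$ with $|D|=\ell/\rho_0$ and $|\rho|\le\rho_0$ such that $\lambda_d=\mathbf E[D\rho^d]$ satisfies*

$$\lambda_1=1,\qquad\lambda_d=0\ \text{ for }d=0\text{ and }2\le d\le\ell,\qquad|\lambda_d|\le\ell\rho_0^{d-1}\ \text{ for all }d.$$

*Proof.* Let $\varphi_i=(2i-1)\pi/(2\ell)$ and $c_i=1/(4\ell\sin^2(\varphi_i/2))$ for $1\le i\le2\ell$. M. Riesz's interpolation formula [12, Chapter X] states that $T'(0)=\sum_i(-1)^{i+1}c_iT(\varphi_i)$ for every trigonometric polynomial $T$ of degree at most $\ell$. Taking $T=\sin\ell\varphi$ gives $\sum c_i=\ell$. Pick $i$ with probability $c_i/\ell$, and set $D=(-1)^{i+1}\ell/\rho_0$ and $\rho=\rho_0\sin\varphi_i$. Now apply the formula to $T=(\rho_0\sin\varphi)^d$ for $d\le \ell$. The last bound follows from the bounds on $|D|$ and $|\rho|$. □

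The *Bombieri norm* $[P]$ of a homogeneous polynomial $P(t)=\sum_\alpha c_\alpha t^\alpha$ of degree $d$ is given by $[P]^2=\sum_\alpha c_\alpha^2\,\alpha!/d!$. It is the least norm of a tensor $S$ with $P(t)=\langle S,t^{\otimes d}\rangle$, the minimum being attained by the symmetric one. Hence it is invariant under orthogonal changes of variables, and $[PQ]\le[P][Q]$.

## 3 Estimation from non-adaptive queries

**Theorem 3.1.** *Let $2<p\le4$ and $q=2p/(p-2)$. There is a non-adaptive $(w,\epsilon)$-estimator for functions with $\|f\|_p\le1$ that makes $O(q\Lambda^2w/\epsilon^2)$ queries. The implied constant is absolute.*

The case $p=4$ covers all larger $p$. We run Algorithm 1 with

$$k=\lceil C_1K\rceil,\qquad s=\lceil C_1\Lambda\rceil,\qquad\ell=2s+1,\qquad m=\lceil C_2q\ell^2w/\epsilon^2\rceil,$$

where first $C_1$ and then $C_2$ are chosen to be large absolute constants.

> **Algorithm 1** Hashed estimator
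>
> **Setup:** Choose uniform $h\colon[n]\to[k]$ and $\sigma\in\{\pm1\}^n$. For $z\in\{\pm1\}^k$ let $x(z)_i=\sigma_iz_{h(i)}$.
>
> **Probe at $z$:** Draw a fresh pair $(D,\rho)$ from Fact 2.2 with $\rho_0=1/2$, and a $\rho$-biased string $y$. Return $F(z)=D\,f(x(z)\cdot y)$.
>
> Let $\hat b_1$ and $\hat b_2$ each be the average of $m$ fresh copies of the vector $F(z)z$, with $z$ uniform.
>
> Output $\langle\hat b_1,\hat b_2\rangle$.

Write $\mathbf E_*$ for expectation given the setup, with $z$ uniform. Define

$$b=\mathbf E_*[F(z)z],\qquad\Sigma=\mathbf E_*[F(z)^2zz^\top],\qquad\|F\|_p=\mathbf E_*[|F(z)|^p]^{1/p}.$$

The first claim controls the error of the setup and the second controls the sampling error.

**Claim 3.2.** *If $\|f\|\le1$ and $\mathbf W^1[f]\le2w$, then $\big||b|^2-\mathbf W^1[f]\big|\le\epsilon/4$ with probability at least $0.98$.*

**Claim 3.3.** *With probability at least $0.99$, $\|F\|_p\le20\ell\|f\|_p$. For every setup, $\|\Sigma\|_{\rm op}\le q\|F\|_p^2$ and $\operatorname{tr}\Sigma^2\le(k+q^2)\|F\|_p^4$.*

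### 3.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Fix a setup for which the events in both claims hold. The errors $\xi_i=\hat b_i-b$ are independent and centered, with covariance at most $\Sigma/m$ in the semidefinite order. The output is

$$|b|^2+\langle b,\xi_1\rangle+\langle b,\xi_2\rangle+\langle\xi_1,\xi_2\rangle.$$

The last three terms are centered and uncorrelated. Their total variance is at most

$$\frac{2|b|^2\|\Sigma\|_{\rm op}}m+\frac{\operatorname{tr}\Sigma^2}{m^2}=O\left(\frac{q\ell^2w}m+\frac{(K+q^2)\ell^4}{m^2}\right)=O(\epsilon^2/C_2).$$

By Chebyshev's inequality the output is within $\epsilon/2$ of $|b|^2$ with probability at least $0.9$. The overall failure probability is at most $0.13$. Since $\ell=O(\Lambda)$, the $2m$ queries are within the stated bound. □

*Proof of Claim 3.2.* Put $W=\mathbf W^1[f]$ and $\sigma_S=\prod_{i\in S}\sigma_i$. A probe at $z$ has mean $\sum_S\lambda_{|S|}\hat f(S)\sigma_S\prod_{i\in S}z_{h(i)}$. Say that $S$ *collapses to $j$* if the last product is identically $z_j$. This requires $|S|$ to be odd. Then

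$$b_j=\sum_{S\text{ collapses to }j}\lambda_{|S|}\hat f(S)\sigma_S.$$

Write $b=a+r$, where $a$ collects the singletons and $r$ collects the sets of odd size at least $\ell+2$.

We have $|a|^2=W+2\sum_{i<i'}\mathbb 1(h(i)=h(i'))\sigma_i\sigma_{i'}\hat f(i)\hat f(i')$. This has mean $W$ and variance at most $2W^2/k\le8\epsilon^2/C_1$. So $\big||a|^2-W\big|\le\epsilon/8$ with probability at least $0.99$.

The $\sigma_S$ are orthonormal, so

$$\mathbf E|r|^2=\sum_{\text{odd }d\ge\ell+2}\lambda_d^2\,\pi_d\,\|f^{=d}\|^2,$$

where $\pi_d$ is the probability that a given set $S$ of size $d$ collapses. With $\bar z=(z_1+\dots+z_k)/k$, for these $d$ we have

$$\pi_d=\sum_j\mathbf E_{h,z}\Big[z_j\prod_{i\in S}z_{h(i)}\Big]=k\,\mathbf E\bar z^{\,d+1}\le k\,\mathbf E\bar z^{\,2s+2}\le\frac{(2s+1)!!}{k^s}\le(\ell/k)^s.$$

The middle inequality holds because the even moments of $\bar z$ are at most those of a Gaussian with the same variance. Also $\pi_d\le1$ and $\lambda_d^2\le\ell^24^{-\ell-1}\le4^{-s}$. Hence

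$$\mathbf E|r|^2\le\big(4\max(1,k/\ell)\big)^{-s}\le(e+k/\ell)^{-s}.$$

Let $\beta=\ln(e+K/L)$ and $A=\ln(5C_1)$. Since $\ell\le5C_1L$ and $k\ge K$,

$$\ln(e+k/\ell)\ge\max(1,\beta-A)\ge\beta/(1+A).$$

As $s\beta\ge C_1L$, we get $\mathbf E|r|^2\le(\epsilon/e)^{C_1/(1+A)}$. For large $C_1$, Markov's inequality gives $|r|\le\epsilon/100$ with probability at least $0.99$. When both events hold, $|a|\le2$ and $\big||b|^2-|a|^2\big|\le(2|a|+|r|)|r|\le\epsilon/8$. □

*Proof of Claim 3.3.* Over the choice of $\sigma$ each query is uniform, so $\mathbf E\|F\|_p^p=(2\ell\|f\|_p)^p$. Markov's inequality gives the first statement.

Note that $2/p+2/q=1$ and $q\ge4$. For a unit vector $v$, Hölder's inequality and Fact 2.1 give

$$v^\top\Sigma v\le\|F\|_p^2\,\|\langle v,z\rangle\|_q^2\le q\|F\|_p^2.$$

Let $u(z)=\mathbf E_*[F(z)^2\mid z]$. By Jensen's inequality, $\|u\|_{p/2}\le\|F\|_p^2$. The diagonal entries of $\Sigma$ equal $\|F\|_2^2$, and the others are the coefficients $\hat u(\{j,j'\})$. By Fact 2.1 with exponent $q/2$,

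$$\operatorname{tr}\Sigma^2=k\|F\|_2^4+2\|u^{=2}\|^2\le k\|F\|_p^4+2(q/2-1)^2\|F\|_p^4.\qquad\square$$

### 3.2 Distance to linearity

**Corollary 3.4.** *Fix $2<p\le4$. For small $\epsilon$ and large $n$, estimating the squared distance to linearity within $\epsilon$, given $\|f\|_p\le1$, has query complexity $\Theta(\epsilon^{-p/(p-2)})$.*

*Proof.* Theorem 3.1 with $w=1$ estimates $\mathbf W^1[f]$ with $O(1/\epsilon^2)$ queries. The von Bahr–Esseen inequality [3] states that $\mathbf E|\sum\xi_i|^r\le2\sum\mathbf E|\xi_i|^r$ for independent centered $\xi_i$ and $1\le r\le2$. With $r=p/2$ it shows that $m$ samples estimate $\mathbf E[f^2]$ within $O(m^{2/p-1})$ with probability $0.9$. This gives the upper bound.

For the lower bound, define $\mu$ by $\mu^{1-2/p}=12\epsilon$. Independently on each pair $\{x,-x\}$, let $f$ equal $(2\mu)^{-1/p}$ with probability $\mu$ and zero otherwise. Then $f$ is even, so $\mathbf W^1[f]=0$. With probability tending to one as $n$ grows, $\|f\|_p\le1$ and $\mathbf E[f^2]\ge3\epsilon$. An algorithm making at most $1/(10\mu)$ queries sees only zeros with probability at least $0.9$, so it cannot tell $f$ from the zero function. □

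## 4 Estimation under a 2-norm bound

**Theorem 4.1.** *There is a two-round $(w,\epsilon)$-estimator for functions with $\|f\|_2\le1$ that makes $O\big(\Lambda^2(w/\epsilon^2+L/\epsilon)\big)$ queries.*

For $w\ge\epsilon L$ this matches the bound of Theorem 3.1.

### 4.1 The algorithm

We first truncate. Let $B=1000/\epsilon^2$ and $f'=f\cdot\mathbb 1(|f|\le B)$. Then $\mathbf E|f-f'|^{4/3}\le B^{-2/3}$, so Fact 2.1 gives $\|(f-f')^{=1}\|\le\sqrt{3/B}\le\epsilon/18$. Set $q=4L$ and $p=2q/(q-2)$, so that $2<p\le4$. Since $f$ and $f'$ have 2-norm at most one,

$$|\mathbf W^1[f']-\mathbf W^1[f]|\le\epsilon/4\qquad\text{and}\qquad\|f'\|_p\le B^{1-2/p}=B^{2/q}=O(1).\tag{1}$$

> **Algorithm 2** Hashed estimator with importance sampling
>
> Compute $\hat b_1,\hat b_2$ by Algorithm 1 applied to $f'$, with the same $k,\ell$ and with $m=\lceil C_2\ell^2(w/\epsilon^2+L/\epsilon)\rceil$. Let $v=\hat b_1+\hat b_2$.
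>
> Keeping the setup, draw $m$ independent points, where $z$ has probability $2^{-k}\langle v,z\rangle^2/|v|^2$. Let $\hat c$ be the average of $|v|^2F(z)/\langle v,z\rangle$ over them. If $v=0$, let $\hat c=0$.
>
> Output $\hat c-\langle\hat b_1,\hat b_2\rangle$.

*Proof of Theorem 4.1.* By (1), Claims 3.2 and 3.3 apply to $f'$. Fix a setup for which their events hold, so that $\|F\|_2\le\|F\|_p=O(\ell)$.

Given the first round, each term of $\hat c$ has mean $\langle b,v\rangle$ and second moment at most $|v|^2\|F\|_2^2$. With $\xi_i=\hat b_i-b$, the output equals

$$|b|^2-\langle\xi_1,\xi_2\rangle+\big(\hat c-\langle b,v\rangle\big).$$

The two error terms are centered and uncorrelated. Moreover $\mathbf E_*|v|^2\le4|b|^2+2k\|F\|_2^2/m$. The variance is therefore at most

$$\frac{\operatorname{tr}\Sigma^2}{m^2}+\frac{\|F\|_2^2\,\mathbf E_*|v|^2}m=O\left(\frac{(K+L^2)\ell^4}{m^2}+\frac{\ell^2w}m\right)=O(\epsilon^2/C_2).$$

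For large $C_2$ the output is within $\epsilon/2$ of $|b|^2$ with probability at least $0.9$. By Claim 3.2 and (1), $|b|^2$ is within $\epsilon/2$ of $\mathbf W^1[f]$. □

### 4.2 The second round is necessary

**Proposition 4.2.** *For small $\epsilon$ and large $n$, non-adaptive $(1,\epsilon)$-estimation for functions with $\|f\|_2\le1$ has query complexity $\Theta(L/\epsilon^2)$.*

*Proof.* For the upper bound, use (1) and apply Theorem 3.1 with $q=4L$ to a constant multiple of $f'$.

For the lower bound, suppose $m\ge1$ queries suffice. Let $t=\Theta(\sqrt{\ln 2m})$ be the point at which the standard Gaussian tail equals $1/(20m)$. Let $g(x)=\langle a,x\rangle/\sqrt n$ for a uniform $a\in\{\pm1\}^n$. For large $n$, the probability $\mu=\Pr_x[g(x)>t]$ lies between $1/(40m)$ and $1/(10m)$. The functions

$$f_0=g/2,\qquad f_1=g/2+\mathbb 1(g>t)/(2\sqrt\mu)$$

have 2-norm at most one. They satisfy $\mathbf W^1[f_0]=1/4$ and $\mathbf W^1[f_1]\ge\mathbf E[f_1g]^2\ge1/4+t\sqrt\mu/2$.

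On any fixed $m$ points, $f_0$ and $f_1$ agree with probability at least $1-m\mu\ge0.9$ over $a$. Correctness therefore requires $t\sqrt\mu/2\le2\epsilon$. This gives $m/\ln 2m=\Omega(1/\epsilon^2)$, and so $m=\Omega(L/\epsilon^2)$. □

## 5 Adaptive estimation for bounded functions

**Theorem 5.1.** *There is a two-round $(w,\epsilon)$-estimator for functions with $\|f\|_\infty\le1$ that makes $O(Lw/\epsilon^2)$ queries.*

We work in Gaussian space with $g(x)=f(\operatorname{sign}x_1,\dots,\operatorname{sign}x_n)$. Its linear part is $\langle b,x\rangle$, where $b_i=\sqrt{2/\pi}\,\hat f(i)$. Thus $|b|^2=(2/\pi)\mathbf W^1[f]\le w$.

Set $M=\lceil L/w\rceil$ and $\ell=\lceil C_3L\rceil$ for a large constant $C_3$. The estimator runs $O(K)$ independent copies of Algorithm 3 in parallel and outputs $\pi/2$ times their average.

> **Algorithm 3** Measuring at an aggregated point
>
> Query $g$ at independent standard normal points $x^1,\dots,x^M$. Independently round each value $g(x^i)$ to a sign $s_i$ with mean $g(x^i)$. Let $u=M^{-1/2}\sum_is_ix^i$.
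>
> Draw $M$ independent pairs $(D_i,\rho_i)$ from Fact 2.2 with $\rho_0=1/10$, and independent standard normal points $Z^i$.
>
> Output $Y=M^{-3/2}\sum_iD_i\,g\big(\rho_iu+\sqrt{1-\rho_i^2}\,Z^i\big)$.

The point $u$ depends on $g$, so the high-degree parts of $g$ might also be large there. The next lemma limits this effect.

**Lemma 5.2.** *The density $\Psi$ of $u$ with respect to Gaussian measure satisfies $\Psi\le2^M$ and $\|\Psi^{=d}\|\le e^{Mw/2+d}$ for all $d\ge0$.*

### 5.1 Proof of Theorem 5.1

*Proof of Theorem 5.1.* The polynomial $(g^{=d})^2$ has degree at most $2d$, and $Mw\le2L$. By Cauchy–Schwarz, Lemma 5.2 and Fact 2.1,

$$\mathbf E[g^{=d}(u)^2]\le\|\Psi^{\le2d}\|\cdot\|g^{=d}\|_4^2\le2e^{L+2d}\,3^d\le2e^L\,25^d.$$

Let $R=\sum_{d>\ell}\lambda_dg^{=d}$. As $\Psi$ is bounded, this series also converges in mean square under the law of $u$. For large $C_3$,

$$\mathbf E[R(u)^2]^{1/2}\le\sum_{d>\ell}\ell\,10^{1-d}\sqrt{2e^L}\,5^d=10\ell\sqrt{2e^L}\,2^{-\ell}\le\epsilon/10.$$

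By Fact 2.2,

$$\mathbf E[Y\mid u]=\frac{\langle b,u\rangle+R(u)}{\sqrt M},\qquad\mathbf{Var}[Y\mid u]\le\frac{100\ell^2}{M^2}=O(w^2).$$

The term $\langle b,u\rangle/\sqrt M$ is the average of the independent variables $s_i\langle b,x^i\rangle$. Each has mean $|b|^2$ and second moment $|b|^2$, so the average has variance at most $w/M\le w^2$.

Hence $|\mathbf EY-|b|^2|\le\epsilon/10$ and $\mathbf{Var}\,Y=O(w^2)$. The average of $O(K)$ copies is within $\epsilon/5$ of $|b|^2$ with probability at least $2/3$. The number of queries is $O(KM)=O(Lw/\epsilon^2)$. □

*Proof of Lemma 5.2.* The vectors $s_ix^i$ are independent with density $1+\psi$, where $\psi(x)=(g(x)-g(-x))/2$. Their joint density is at most $2^M$, and under Gaussian measure their normalized sum is standard normal. So $\Psi\le2^M$. This also settles the case $d>M$, and the case $d=0$ is trivial.

For a bounded function $\Phi$ with orthonormal Hermite coefficients $\hat\Phi(\alpha)$, define

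$$G_\Phi(t)=\mathbf E_x\big[\Phi(x)e^{\langle t,x\rangle-|t|^2/2}\big]=\sum_\alpha\hat\Phi(\alpha)\,t^\alpha/\sqrt{\alpha!}.$$

The degree-$d$ homogeneous part of $G_\Phi$ has Bombieri norm $\|\Phi^{=d}\|/\sqrt{d!}$. By independence, $G_\Psi(t)=G_{1+\psi}(t/\sqrt M)^M$.

Let $1\le d\le M$ and $\tau=\sqrt{d/M}\le1$, so that $G_\Psi(\sqrt d\,t)=G_{1+\psi}(\tau t)^M$. Take the degree-$d$ part of this identity. The triangle inequality and submultiplicativity give

$$\|\Psi^{=d}\|\le\frac{d^{d/2}}{\sqrt{d!}}\|\Psi^{=d}\|\le\Big(1+\sum_{j\ge1}\frac{\tau^j\|\psi^{=j}\|}{\sqrt{j!}}\Big)^M.$$

The term $j=1$ is at most $\tau\sqrt w$. The term $j=2$ vanishes because $\psi$ is odd. By Cauchy–Schwarz the remaining terms sum to at most $\tau^2(\sum_{j\ge3}1/j!)^{1/2}\le\tau^2/2$. Therefore

$$\|\Psi^{=d}\|\le\exp\big(\sqrt{dMw}+d/2\big)\le\exp(Mw/2+d).\qquad\square$$

### 5.2 Unknown weight and unsquared length

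In this subsection $W=\mathbf W^1[f]$. Let $c=1$ under the assumption $\|f\|_\infty\le1$, and $c=2$ under the assumption $\|f\|_p\le1$ for a fixed $p>2$.

**Claim 5.3.** *For $0<\eta\le1$, $O(\ln^c(e/\eta)/\eta)$ adaptive queries suffice to find $w\in[\eta,1]$ such that $W\le w\le4\max(W,\eta)$ with probability at least $0.99$.*

*Proof.* Start with $w=1$. If $w<2\eta$, return $w$. Otherwise run the $(w,w/8)$-estimator of Theorem 5.1 or Theorem 3.1, amplified to failure probability $\eta/(100w)$. If the estimate is at least $3w/8$, return $w$. If not, halve $w$ and repeat.

The failure probabilities sum to at most $0.01$. In the absence of failures the invariant $W\le w$ is maintained, and the returned value has $w<2\eta$ or $W\ge w/4$. Stage $w$ costs $O(\ln^c(e/\eta)\ln(100w/\eta)/w)$ queries, and these costs sum to the stated bound. □

With $\eta=\epsilon$ the search costs $O(L^c/\epsilon)$. This is within the bounds of Theorems 5.1 and 3.1, respectively, because $\ln^2(e+K/L)=O(\sqrt K)$. With high probability, an adaptive algorithm thus attains those bounds for $w=\max(W,\epsilon)$ without knowing $W$.

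**Corollary 5.4.** *The length $\|f^{=1}\|$ can be estimated within $\delta\le1$, with probability $2/3$, using $O(\ln^c(e/\delta)/\delta^2)$ queries. For bounded functions, small $\delta$ and large $n$, the query complexity is $\Theta(\log(1/\delta)/\delta^2)$.*

*Proof.* Find $w$ by Claim 5.3 with $\eta=\delta^2$. Then obtain an estimate $\tilde W\ge0$ within $\epsilon=\delta\sqrt w/2$ of $W$, with probability $0.9$. Both steps meet the query bound. If $W\ge\delta^2$, then $|\sqrt{\tilde W}-\sqrt W|\le\epsilon/\sqrt W\le\delta$. Otherwise $\epsilon\le\delta^2$, and $|\sqrt{\tilde W}-\sqrt W|\le\sqrt\epsilon\le\delta$.

Conversely, squaring a $\delta$-accurate estimate of the length gives a $(10^4\delta^2,\,250\delta^2)$-estimator. Theorem 6.1 below then gives the lower bound. □

## 6 Lower bounds

**Theorem 6.1.** *Let $40\epsilon\le w\le1$ and $n\ge Cw/\epsilon^2$ for a large absolute constant $C$. Every $(w,\epsilon)$-estimator for $\pm1$-valued functions makes $\Omega(w/\epsilon^2+L/\epsilon)$ queries. Every non-adaptive one makes $\Omega(\Lambda^2w/\epsilon^2)$ queries.*

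Some gap between $w$ and $\epsilon$ is needed, since the output $w/2$ is always correct when $w\le2\epsilon$.

Write $\bar x=x/\sqrt n$. For $\theta\in[w,w+40\epsilon]\subseteq[w,2w]$, the hard function is $f_\theta=\operatorname{sign}g_\theta$, where

$$g_\theta(x)=\sqrt\theta\,\langle a,\bar x\rangle+\sum_{j\ge1}2^{-j/2}\langle S_j,\bar x^{\otimes(2j+1)}\rangle+N(x).$$

The entries of the vector $a$, the entries of the tensors $S_j$, and the values $N(x)$ are independent standard normals. Each value $g_\theta(x)$ has variance $2+\theta$.

**Claim 6.2.** *Let $\kappa_\theta=\sqrt{2\theta/(\pi(2+\theta))}$. Then $|\mathbf W^1[f_\theta]-\kappa_\theta^2|\le\epsilon/2$ with probability at least $0.99$.*

Consider a deterministic algorithm that makes $m$ distinct queries and sees the real values of $g_\theta$. Let $p_\theta$ be the density of the answers, and let $\mathcal I(\theta)=\mathbf E[(\partial_\theta\ln p_\theta)^2]$ be their Fisher information.

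For a fixed sequence of distinct queries, let $X$ be the $m\times n$ matrix with rows $\bar x$, and let $X_j$ have rows $\bar x^{\otimes(2j+1)}$. The values of $g_\theta$ at these points have covariance

$$\Gamma=\theta XX^\top+\sum_{j\ge1}2^{-j}X_jX_j^\top+I.$$

Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $J=X^\top\Gamma^{-1}X$. Since $\Gamma\succeq I$ and $\Gamma\succeq wXX^\top$,

$$\sum_r\mu_r\le m\qquad\text{and}\qquad\mu_1\le1/w.\tag{2}$$

**Claim 6.3.** *Every algorithm has $\mathcal I(\theta)\le m\cdot\max_X\mu_1$. A non-adaptive algorithm has $\mathcal I(\theta)=\frac12\sum_r\mu_r^2$.*

The logarithmic factors come from the following lemma.

**Lemma 6.4.** *For every sequence of $m$ distinct queries and every $r\le n$,*

$$\mu_r\le\nu_r+\eta,\qquad\text{where}\quad\nu_r=10^4\,\frac{m\ln^2(e+r/L)}{rL^2}\quad\text{and}\quad\eta=9(e/\epsilon)^{1/4}.$$

### 6.1 Proof of Theorem 6.1

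*Proof of Theorem 6.1.* We have $\kappa_\theta^2+\epsilon/2\le2w/\pi+\epsilon/2\le w$, so $f_\theta$ satisfies the promise on the event of Claim 6.2. The derivative of $\kappa_\theta^2$ is $4/(\pi(2+\theta)^2)\ge1/(4\pi)$. The values of $\kappa_\theta^2$ at $\theta=w$ and $\theta=w+40\epsilon$ therefore differ by more than $3\epsilon$.

The estimator's output is within $3\epsilon/2$ of $\kappa_\theta^2$ with probability at least $2/3-0.01$. It thus distinguishes the two endpoints with advantage greater than $0.3$. Fix its coins so as to preserve this advantage. We may assume that it makes exactly $m$ distinct queries and is shown the values of $g_\theta$. By Cauchy–Schwarz,

$$0.3<\frac12\int|p_{w+40\epsilon}-p_w|\le\frac12\int_w^{w+40\epsilon}\sqrt{\mathcal I(\theta)}\,d\theta.$$

So some $\theta$ in the interval has

$$\mathcal I(\theta)\ge10^{-4}/\epsilon^2.\tag{3}$$

*Adaptive algorithms.* Claim 6.3 and (2) give $\mathcal I(\theta)\le m/w$, so $m=\Omega(w/\epsilon^2)$. Claim 6.3 and Lemma 6.4 with $r=1$ give $\mathcal I(\theta)=O(m^2/L^2+m\epsilon^{-1/4})$. Hence $m=\Omega(\min(L/\epsilon,\epsilon^{-7/4}))=\Omega(L/\epsilon)$.

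*Non-adaptive algorithms.* If $w\ge\sqrt\epsilon$, then $\Lambda=O(1)$ and the adaptive bound suffices. Assume $w<\sqrt\epsilon$.

By (3) and Claim 6.3, $\sum\mu_r^2\ge2\cdot10^{-4}/\epsilon^2$. By (2), the indices $r\le10^{-4}K$ contribute at most $10^{-4}K/w^2=10^{-4}/\epsilon^2$. For the other indices, $\mu_r\le2\max(\nu_r,\eta)$ implies $\mu_r^2\le4\nu_r^2+2\eta\mu_r$. Therefore

$$10^{-4}/\epsilon^2\le4\sum_{r>10^{-4}K}\nu_r^2+2\eta m.$$

Since $\ln(e+r/L)\le\ln(e+K/L)\cdot(1+\ln(1+r/K))$,

$$\sum_{r>10^{-4}K}\nu_r^2\le\frac{10^8m^2}{\Lambda^4}\sum_{r>10^{-4}K}\frac{(1+\ln(1+r/K))^4}{r^2}=O\left(\frac{m^2}{K\Lambda^4}\right).$$

It follows that $m=\Omega(\min(\Lambda^2w/\epsilon^2,\epsilon^{-7/4}))$. This is the claimed bound, because $\Lambda^2w/\epsilon^2\le L^2\epsilon^{-3/2}=O(\epsilon^{-7/4})$. □

*Proof of Claim 6.2.* Let $t=\langle\bar x,\bar y\rangle$. The correlation of $g_\theta(x)$ and $g_\theta(y)$ is $\theta t/(2+\theta)+O(|t|^3)$, including when $x=y$. By Sheppard's formula, the signs of centered jointly Gaussian variables with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Together with Gaussian regression, this gives

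$$\mathbf E[f_\theta(x)f_\theta(y)]=\kappa_\theta^2t+O(|t|^3),\qquad\mathbf E[f_\theta(x)\langle a,\bar y\rangle]=\kappa_\theta t.$$

So the residual $R(x)=f_\theta(x)-\kappa_\theta\langle a,\bar x\rangle$ satisfies $\mathbf E[R(x)R(y)]=O(|t|^3)$. For independent uniform $x,y$ we have $\mathbf W^1[R]=\mathbf E_{x,y}[nt\,R(x)R(y)]$. Thus $\mathbf E\,\mathbf W^1[R]=O(n\,\mathbf Et^4)=O(1/n)$.

Now expand the squared norm of $f_\theta^{=1}=\kappa_\theta\langle a,\bar x\rangle+R^{=1}$. The variable $|a|^2/n$ has mean one and variance $2/n$, and $\kappa_\theta^2\le w$. By Cauchy–Schwarz,

$$\mathbf E\,|\mathbf W^1[f_\theta]-\kappa_\theta^2|=O\big(\sqrt{w/n}+1/n\big)=O(\epsilon/\sqrt C).$$

Markov's inequality completes the proof. □

*Proof of Claim 6.3.* An answer vector $y\in\mathbb R^m$ determines the query matrix $X(y)$. This partitions $\mathbb R^m$ into finitely many regions that do not depend on $\theta$. The algorithm asks the sequence $X$ exactly when the vector of values of $g_\theta$ on $X$ lies in the corresponding region. Hence $p_\theta(y)$ is the centered Gaussian density with covariance $\Gamma$ evaluated at $y$, where $\Gamma$ is computed from $X(y)$.

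With $v=X^\top\Gamma^{-1}y$, differentiation gives

$$\partial_\theta\ln p_\theta=\tfrac12(|v|^2-\operatorname{tr}J),\qquad-\partial_\theta^2\ln p_\theta=v^\top Jv-\tfrac12\operatorname{tr}J^2.$$

On each region $p_\theta$ is a nondegenerate Gaussian density, so we may differentiate $\int p_\theta=1$ twice under the integral. This shows that the first expression has mean zero and the second has mean $\mathcal I(\theta)$. Therefore $\mathbf E|v|^2=\mathbf E\operatorname{tr}J\le m$, and

$$\mathcal I(\theta)\le\mathbf E[v^\top Jv]\le m\cdot\max_X\mu_1.$$

If $X$ is fixed, then $v$ has covariance $J$. In that case $\mathbf E[v^\top Jv]=\operatorname{tr}J^2$ and $\mathcal I(\theta)=\frac12\operatorname{tr}J^2$. □

### 6.2 Proof of Lemma 6.4

*Proof.* Let $\beta=\ln(e+r/L)$, $s=\lfloor L/(100\beta)\rfloor$ and $\ell=2s+1$. Then $\ell\ge L/(100\beta)$, so $m/(r\ell^2)\le\nu_r$. If $s=0$, the lemma follows from $\mu_r\le m/r$. Assume $s\ge1$.

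The block matrix $\Phi=(I,\ 2^{-1/2}X_1,\ \dots,\ 2^{-s/2}X_s)$ satisfies $\Phi\Phi^\top\preceq\Gamma$, and so $\Phi^\top\Gamma^{-1}\Phi\preceq I$. Consequently, for any vector $y_0$ and tensors $V_j$,

$$y=y_0+\sum_{j=1}^sX_jV_j\quad\Longrightarrow\quad y^\top\Gamma^{-1}y\le|y_0|^2+\sum_{j=1}^s2^j|V_j|^2.\tag{4}$$

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $J$ for $\mu_1,\dots,\mu_r$, and let $Q(z)=\sum_{i\le r}\langle u_i,z\rangle^2$. Write the Chebyshev polynomial of degree $\ell$ as

$$(-1)^sT_\ell(t)/\ell=t\Big(1+\sum_{j=1}^sc_jt^{2j}\Big).$$

The recurrence $T_{d+1}=2tT_d-T_{d-1}$ gives $\sum_j|c_j|\le3^\ell$. Define

$$P_i(z)=\langle u_i,z\rangle\Big(1+\sum_{j=1}^sc_jQ(z)^j\Big).$$

For a unit vector $z$ we have $0\le Q(z)\le1$, and hence

$$\sum_{i\le r}P_i(z)^2=T_\ell\big(\sqrt{Q(z)}\big)^2/\ell^2\le1/\ell^2.\tag{5}$$

Apply (4) to $y=Xu_i$, using the decomposition $\langle u_i,z\rangle=P_i(z)-\sum_jc_j\langle u_i,z\rangle Q(z)^j$. The $j$-th summand is represented by a tensor of norm at most $|c_j|\,[Q^j]$. So

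$$\mu_i\le\sum_{\text{queries }x}P_i(\bar x)^2+\sum_{j=1}^s2^jc_j^2\,[Q^j]^2.\tag{6}$$

By orthogonal invariance, for $j\le s$,

$$[Q^j]^2=\sum_{\alpha_1+\dots+\alpha_r=j}\binom j\alpha^2\Big/\binom{2j}{2\alpha}\le\binom{r+j-1}j\le\binom{r+s}s\le\big(e(1+r/s)\big)^s.$$

For the first inequality, each summand is at most one, because concatenating two words with letter counts $\alpha$ gives a word with letter counts $2\alpha$.

Average (6) over $i\le r$ and use (5). Since $2^s9^\ell=9\cdot162^s$ and $162e<e^7$,

$$\mu_r\le\frac m{r\ell^2}+9\exp\big(7s+s\ln(1+r/s)\big).$$

The exponent is increasing in $s$, so we may bound it at the real value $s=L/(100\beta)$. There $1+r/s\le100\beta e^\beta\le100e^{2\beta}$. As $\beta\ge1$, the exponent is at most

$$\frac{L\,(7+\ln100+2\beta)}{100\beta}\le\frac L4.$$

Thus $\mu_r\le\nu_r+9e^{L/4}=\nu_r+\eta$. □

## References

[1] Noga Alon, Yossi Matias, and Mario Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.

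[2] Mitali Bafna, Srikanth Srinivasan, and Madhu Sudan. Local decoding and testing of polynomials over grids. *Random Struct. Algorithms*, 57(3), 2020.

[3] Bengt von Bahr and Carl-Gustav Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36(1), 1965.

[4] Peter Bickel and Ya'acov Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50(3), 1988.

[5] Andrej Bogdanov and Lorenzo Taschin. Estimating Euclidean distance to linearity. In *ITCS 2025*, LIPIcs volume 325, article 20.

[6] Moses Charikar, Kevin Chen, and Martin Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 312(1), 2004.

[7] Siddharth Iyer, Anup Rao, Victor Reis, Thomas Rothvoss, and Amir Yehudayoff. Tight bounds on the Fourier growth of bounded functions on the hypercube. arXiv:2107.06309, 2021.

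[8] Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[9] Kevin Matulef, Ryan O'Donnell, Ronitt Rubinfeld, and Rocco Servedio. Testing halfspaces. *SIAM J. Comput.*, 39(5), 2010.

[10] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] Nikunj Saunshi, Arushi Gupta, Mark Braverman, and Sanjeev Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.

[12] Antoni Zygmund. *Trigonometric Series*, volume II. Cambridge University Press, second edition, 1959.
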